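\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}^d}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\dv}{div}

\title{Continuum-marginal optimal transport:\\
every coupling is optimal below a sharp H\"older threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask which couplings of the initial and final
distributions can be produced by \emph{continuum-marginal optimal
transport}. We work on the torus of dimension $d\ge2$, with a positive
density of class $C^\alpha$ and a minimum-energy velocity of class
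$C^\beta$ in space. If $\alpha+\beta\ge1$, the velocity has exactly one
trajectory through every point, and the optimal coupling is given by a
homeomorphism. If $\alpha+\beta<1$, there is no restriction at all:
every coupling of two smooth positive densities is the endpoint law of
the \emph{unique} optimal process for a suitable family of intermediate
marginals. In the same range we construct a single family for which
every measure-preserving bijection is the endpoint of an invertible
optimal flow. Along one nested sequence of time grids, the
multi-marginal solutions for this family accumulate at every coupling.
\end{abstract}

\section{Introduction}

The quadratic transport problem between two densities has a rigid
solution. By the theorem of \citet{Brenier}, the optimal coupling is
unique and is induced by the gradient of a convex function. In
particular, when the two densities coincide, no particle moves.

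\paragraph{From the optimal velocity to the optimal coupling.}
In continuum-marginal optimal transport a density $p(t,\cdot)$ is
prescribed at every time. One minimizes
\[
 \int_0^1\!\!\int|u(t,x)|^2p(t,x)\,dx\,dt
 \qquad\text{subject to}\qquad \partial_tp+\dv(up)=0 .
\]
The minimizer $u^*$ is unique and is a gradient \citep{Mikami2021}.
\citet{Nakano} gives a kernel method for computing it. He interprets
its trajectories as Monge maps in continuous time, and views the problem
as the limit of multi-marginal transport on finer and finer time grids.
His main benchmark is a round trip, in which the endpoint marginals
agree and all the information lies in the intermediate ones.

The particles in that benchmark return to their starting points. This
suggests asking what else a round trip can do. \emph{Which couplings of
the endpoints can be enforced by the choice of intermediate marginals,
and how many can be optimal for the same marginals?} We answer both
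questions in H\"older classes.

\paragraph{Related work.}
\citet{Mikami2002} proved that in dimension one there is a unique
optimal process that is a function of time and the initial point, and
that in higher dimensions all optimal processes solve the same ODE.
General existence results are in \citet{AGS} and \citet{Lisini}.
\citet{BJ} showed that in dimension one exactly one Markov process
arises as a limit of the multi-marginal solutions. They asked whether
their theorem extends to higher dimensions.

\emph{Holonomy.}
The closest earlier result is due to \citet{AG}. They write every vector
field as a finite sum of Lie brackets of gradients, and deduce that
compositions of smooth optimal maps are dense in the identity component
of the diffeomorphism group; see also \citet{KMP}. This is an
approximation theorem for smooth maps. It gives no uniform bound on the
energy or on the intermediate densities, so it does not produce a
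limiting family of marginals. \citet{AC} obtain exact controllability
for families of vector fields that are closed under multiplication by
functions, a property that gradients lack.

\emph{Incompressible flows.}
Non-uniqueness for divergence-free fields goes back to \citet{Aizenman}
and \citet{Depauw}. More recent examples include H\"older fields without
a measure-preserving flow \citep{Pappalettera}, H\"older fields that
dissipate every initial datum in the limit of small diffusion
\citep{HR}, and bounded fields with distinct renormalized solutions
\citep{HT}. These fields leave the uniform density unchanged, so the
minimum-energy velocity for that density is zero. We know of no earlier
result, even for H\"older divergence-free fields, that realizes an
arbitrary coupling exactly and uniquely.

\paragraph{Our contribution.}
Suppose that $p$ is positive and $C^\alpha$ in space and that $u^*$ is
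$C^\beta$ in space, with $0<\alpha,\beta<1$ and $d\ge2$.
\begin{itemize}
\item If $\alpha+\beta\ge1$, the ODE $\dot x=u^*(t,x)$ is uniquely
solvable from every point (Theorem~\ref{thm:rigid}). Regularity of the
density compensates for the missing regularity of the velocity.
\item If $\alpha+\beta<1$, every coupling is the endpoint law of the
unique optimal process for some family of marginals
(Theorem~\ref{thm:any}). For example, the final position can be forced
to be independent of the initial one.
\item If $\alpha+\beta<1$, there is one round trip for which every
measure-preserving bijection is the endpoint of an invertible optimal
flow, and every coupling is a limit of multi-marginal solutions
(Theorem~\ref{thm:all}). Infinitely many of the limiting processes are
Markov, so the uniqueness in \citet{BJ} fails in every dimension
$d\ge2$.
\end{itemize}

Several tools are borrowed. Theorem~\ref{thm:rigid} uses a change of
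variables in the spirit of \citet{Zvonkin}, with a quadratic remainder
of the type found in \citet{CET}. The constructions use the iteration of
\citet{Moser}, smooth approximations of permutations of cubes as in
\citet{Shnirelman} and \citet{BG}, and the switching networks of
\citet{Clos} and \citet{Benes}. A nested use of motions and their
reverses also appears in \citet{HT}.

\paragraph{Outline.}
Section~\ref{sec:form} sets up the problem. Section~\ref{sec:rigid}
treats the case $\alpha+\beta\ge1$. Sections~\ref{sec:loops}
and~\ref{sec:cost} develop the building blocks for the opposite case,
and Sections~\ref{sec:any} and~\ref{sec:all} assemble them. Two
technical proofs are given in the appendices.

\paragraph{Notation.}
Let $\T=\mathbb{R}^d/\mathbb{Z}^d$, with distance $|x-y|$ and Lebesgue
measure $\Leb$, and write $|A|=\Leb(A)$. The symbol $\|f\|_s$ denotes
the spatial $C^s$ norm, which is the H\"older norm when $0<s<1$. A
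gradient is always the gradient of a periodic function. A subscript $t$
denotes evaluation at time $t$. Products of maps are compositions.
Measurable sets, maps and bijections are understood up to null sets. We
freely use that two sets of equal measure are related by a
measure-preserving bijection.

\section{Problem formulation}
\label{sec:form}

Let $\mu=\{\mu_t\}_{0\le t\le1}$ be probability measures on $\T$ with a
continuous positive density $p(t,x)$. Let $\mathcal{U}_0$ be the set of
$u\in L^2(p\,dt\,dx)$ that solve $\partial_tp+\dv(up)=0$ weakly. The
problem is
\begin{equation}\tag{$P$}\label{eq:P}
 V_0(\mu):=\inf_{u\in\mathcal{U}_0}\int_0^1\!\!\int_{\T}|u|^2p\,dx\,dt .
\end{equation}
An \emph{optimal process} is a process $X$ with absolutely continuous
paths such that $X_t\sim\mu_t$ for all $t$ and
$\mathbb{E}\int_0^1|\dot X_t|^2dt=V_0(\mu)$. The law of $(X_0,X_1)$ is
then an \emph{optimal coupling}. Uniqueness of processes always means
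uniqueness in law.

For a partition $R=\{0=t_0<\dots<t_K=1\}$, the \emph{multi-marginal
solution} $X^R$ starts with law $\mu_0$. On each $[t_{i-1},t_i]$ it
moves at constant speed along the optimal map from $\mu_{t_{i-1}}$ to
$\mu_{t_i}$ \citep{McCann}. The following facts are standard
\citep{Mikami2021,AGS,Lisini}.

\begin{prop}\label{prop:basic}
Suppose $V_0(\mu)<\infty$.
\begin{enumerate}
\item[(a)] Problem \eqref{eq:P} has a unique minimizer $u^*$, which is
the only gradient in $\mathcal{U}_0$.
\item[(b)] Optimal processes exist. They are exactly the processes with
marginals $\mu$ that almost surely solve $\dot X_t=u^*(t,X_t)$.
\item[(c)] The laws of the processes $X^R$ are tight. Every cluster
point as the mesh tends to zero is optimal.
\end{enumerate}
\end{prop}

\begin{proof}
The fields $v$ with $\dv(pv)=0$ form the orthogonal complement in
$L^2(p\,dt\,dx)$ of the closed subspace of gradients. This gives (a). If
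$X$ has marginals $\mu$ and finite energy, then
$\mathbb{E}[\dot X_t\mid X_t=x]$ belongs to $\mathcal{U}_0$. By Jensen's
inequality the energy of $X$ is at least $V_0(\mu)$, with equality
exactly when $\dot X_t=u^*(t,X_t)$. Such a process exists by the
superposition principle \citep[Theorem~8.2.1]{AGS}. Finally, $X^R$ has
energy $\sum_iW_2^2(\mu_{t_{i-1}},\mu_{t_i})/(t_i-t_{i-1})\le V_0(\mu)$.
This gives tightness, and lower semicontinuity of the energy gives (c).
\end{proof}

For $0<\alpha,\beta<1$ we consider the following conditions.
\begin{enumerate}
\item[(H1)] $p$ is continuous and positive, and
$\sup_t\|p_t\|_\alpha<\infty$.
\item[(H2)] $V_0(\mu)<\infty$, $u^*$ is continuous, and
$\sup_t\|u^*_t\|_\beta<\infty$.
\end{enumerate}

\begin{rem}
The kernel relaxation of \citet{Nakano} is set on $\mathbb{R}^d$ and
assumes in addition that $\partial_tp\in L^1$. We neither impose this
condition nor claim it for our examples. His convergence theorem
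concerns the field $u^*$, which remains unique in all of them.
\end{rem}

\section{Methods}

\subsection{Uniqueness at and above the threshold}
\label{sec:rigid}

A gradient field is determined by its divergence, and the continuity
equation expresses that divergence through the change of the density.
We use this to absorb the rough part of $u^*$ into a moving system of
coordinates.

\begin{thm}\label{thm:rigid}
Suppose that {\rm(H1)} and {\rm(H2)} hold with $\alpha+\beta\ge1$. Then
exactly one solution of $\dot x=u^*(t,x)$ passes through each point of
$[0,1]\times\T$. The flow maps $\Phi_t$ are homeomorphisms, and they are
bi-Lipschitz if $\alpha+\beta>1$. The only optimal process is
$\Phi_t(X_0)$, and $X^R$ converges to it in law as the mesh tends to
zero.
\end{thm}

\begin{proof}
Step (i). Write $u=u^*=\nabla\psi$ and $\ell_k=2^{-k}$. Let $\zeta_k$ be
the rescaling to radius $\ell_k$ of a fixed smooth radial mollifier. The
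function $\zeta_{k+1}-\zeta_k$ is radial with mean zero. Hence it equals
$\Delta\Gamma_k$ for a smooth radial $\Gamma_k$ supported in the ball of
radius $\ell_k$. Put $K_k=\nabla\Gamma_k$ and
\[
 p_k=\zeta_k*p,\qquad u_k=\zeta_k*u,\qquad
 a_k=\frac{K_k*p}{p_k},\qquad \phi_k=\id+a_k .
\]
We have $\int K_k=0$ and $\|D^sK_k\|_{L^1}\le C_s\ell_k^{1-s}$.
Therefore, for $s\ge1$,
\begin{equation}\label{eq:moll}
 |a_k|\le C\ell_k^{1+\alpha},\quad
 |D^sa_k|\le C_s\ell_k^{1+\alpha-s},\quad
 |D^sp_k|\le C_s\ell_k^{\alpha-s},\quad
 |D^su_k|\le C_s\ell_k^{\beta-s}.
\end{equation}
By the continuity equation, $a_k$ is $C^1$ in time. The gradient
structure gives
\begin{equation}\label{eq:grad}
 K_k*\dv u=\nabla\Gamma_k*\Delta\psi=\Delta\Gamma_k*\nabla\psi
 =u_{k+1}-u_k .
\end{equation}

Step (ii). Define $r_k=\partial_ta_k+D\phi_k\,u_{k+1}-u_k\circ\phi_k$.
We claim that
\begin{equation}\label{eq:rk}
 \|r_k\|_0+\ell_k\|Dr_k\|_0\le C\ell_k^{\alpha+\beta}.
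\end{equation}
Fix $(t,x_0)$ and freeze the constants $c=u(t,x_0)$ and
$\bar p=p(t,x_0)$. Then
\[
 pu=pc+\bar p\,(u-c)+e,\qquad e=(p-\bar p)(u-c).
\]
The continuity equation and \eqref{eq:grad} yield
\begin{align*}
 (\partial_t+c\cdot\nabla)(K_k*p)&=-\bar p\,(u_{k+1}-u_k)-K_k*\dv e,\\
 (\partial_t+c\cdot\nabla)p_k&=-\zeta_k*\dv\bigl(p(u-c)\bigr).
\end{align*}
Consequently, as functions of $x$,
\begin{align*}
 r_k={}&\frac{p_k-\bar p}{p_k}(u_{k+1}-u_k)-\frac{K_k*\dv e}{p_k}
 +\frac{a_k}{p_k}\,\zeta_k*\dv\bigl(p(u-c)\bigr)\\
 &+Da_k\,(u_{k+1}-c)-(u_k\circ\phi_k-u_k).
\end{align*}
Within distance $\ell_k$ of $x_0$ we have $|p-\bar p|\le C\ell_k^\alpha$
and $|u-c|\le C\ell_k^\beta$. Together with \eqref{eq:moll}, this shows
that at $x_0$ each of the five terms is $O(\ell_k^{\alpha+\beta})$ and
has gradient $O(\ell_k^{\alpha+\beta-1})$. This proves \eqref{eq:rk}.

Step (iii). Choose $k_0$ with $\sum_{k\ge k_0}\sup_t\|Da_k\|_0\le1/4$.
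At each time set $\Psi_{k_0}=\id$ and $\Psi_{k+1}=\Psi_k\circ\phi_k$.
Then $\|D\Psi_k-I\|_0\le1/2$, and
\[
 \|D^2\Psi_{k+1}\|_0\le(1+\|Da_k\|_0)^2\|D^2\Psi_k\|_0+2\|D^2a_k\|_0
\]
gives $\|D^2\Psi_k\|_0\le C/\ell_k$. The maps $\Psi_k$ converge
uniformly to a map $\Psi$ that is bi-Lipschitz in $x$, uniformly in $t$.
Let $b_k=(\partial_t\Psi_k+D\Psi_k\,u_k)\circ\Psi_k^{-1}$. Then
$b_{k_0}=u_{k_0}$, and the chain rule gives
\[
 b_{k+1}-b_k=\bigl[(D\Psi_k\circ\phi_k)\,r_k\bigr]\circ\Psi_{k+1}^{-1}.
\]
Thus $b_{k+1}-b_k$ also obeys the bound \eqref{eq:rk}. It follows that
$b_k$ converges uniformly to a field $b$ with
\[
 |b(t,x)-b(t,y)|\le C|x-y|
 +C\sum_{k\ge k_0}\ell_k^{\alpha+\beta-1}\min\{|x-y|,\ell_k\}.
\]
This field is Lipschitz if $\alpha+\beta>1$ and log-Lipschitz if
$\alpha+\beta=1$.

Step (iv). If $\dot\gamma=u(t,\gamma)$, then
\[
 \frac{d}{dt}\Psi_k(t,\gamma)=b_k\bigl(t,\Psi_k(t,\gamma)\bigr)
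 +\bigl[D\Psi_k\,(u-u_k)\bigr](t,\gamma).
\]
Integrating and letting $k\to\infty$, we see that $z=\Psi(t,\gamma)$
solves $\dot z=b(t,z)$. Osgood's criterion gives uniqueness and
continuous dependence in both directions of time. When $b$ is Lipschitz,
Gronwall's lemma gives Lipschitz dependence. These properties pass from
$z$ to $\gamma$ because $\Psi$ is bi-Lipschitz. Existence follows from
Peano's theorem, and the last assertion from
Proposition~\ref{prop:basic}.
\end{proof}

\subsection{Loops with prescribed holonomy}
\label{sec:loops}

From now on $d\ge2$ and $\alpha+\beta<1$. We put
$\kappa=(1-\alpha-\beta)/2$ and fix $\delta\in(0,1/2]$. Constants may
depend on $d,\alpha,\beta,\delta$.

A \emph{loop} is a gradient field $u\in C([0,1];C^2)$ with $u_0=u_1=0$
whose flow $\Phi_t$ carries $\Leb$ to densities $p_t$ with $p_1=1$ and
$\sup_t\|p_t-1\|_\alpha\le\delta$. Its \emph{holonomy} is the
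measure-preserving diffeomorphism $\Phi_1$, and its \emph{cost} is
\[
 \sup_t\,\max\bigl\{\|p_t-1\|_\alpha,\ \|u_t\|_\beta\bigr\}.
\]
The reversed loop $-u_{1-t}$ has the same cost and the inverse holonomy.
Finitely many loops can be run in succession, for times proportional to
their costs. The result is a loop whose cost is at most the sum of the
costs. We also need infinite successions.

\begin{prop}\label{prop:concat}
Consider loops indexed by a countable totally ordered set, with costs at
most $c_i$, where $\sum_ic_i<\infty$. They can be run in the given
order, on non-overlapping subintervals of $[0,1]$ of total length one,
so that the following holds. With $p=1$ and $u=0$ at the remaining
times, the family $\mu_t=p_t\,dx$ satisfies {\rm(H1)}, {\rm(H2)} and
\begin{equation}\label{eq:round}
 \mu_0=\mu_1=\Leb,\qquad \sup_t\|p_t-1\|_\alpha\le\delta,
\end{equation}
and its minimizer is $u$. The intervals depend only on the order and on
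the numbers $c_i$. The integral of $\|u_t\|_0$ over the $i$th interval
is at most $c_i$.
\end{prop}

\begin{proof}
Choose $\tau_i>0$ with $\sum_i\tau_i=1$ and $c_i/\tau_i\to0$ along an
enumeration. Rescale the $i$th loop to the interval
$[\sum_{j<i}\tau_j,\sum_{j\le i}\tau_j]$. Then $p-1$ and $u$ are sums of
terms with disjoint time supports, and the sums converge in
$C([0,1];C^\alpha)$ and $C([0,1];C^\beta)$, respectively. Adding the
continuity equations gives $u\in\mathcal{U}_0$. Since $u$ is a gradient,
it is the minimizer.
\end{proof}

The next result makes the controllability of gradient flows exact and
quantitative. The square-root relation between $u$ and $v$ is what leads
to the exponent $\alpha+\beta$.

\begin{prop}\label{prop:exact}
Let $r=302$. There are $a_0,C>0$, depending only on $d$, with the
following property. Let $L\in\mathbb{N}$ and $0<a\le a_0$, and let $v$
be a smooth vector field on $\mathbb{R}^d/L\mathbb{Z}^d$ with
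$\|v\|_r\le a^2$. Then $\id+v$ is the time-one map of a gradient field
$u\in C([0,1];C^2)$ with $u_0=u_1=0$ and $\sup_t\|u_t\|_2\le Ca$.
\end{prop}

One oscillation of a gradient field of size $a$ produces the
displacement $v$ up to an error $O(a^3)$, and a Nash--Moser iteration
removes the error. The complete proof is in Appendix~\ref{app:exact}.

\begin{prop}\label{prop:transfer}
Let $A\ge1$ and $1/\ell\in\mathbb{N}$. Let $b$ be a divergence-free
field on $[0,1]\times\T$, smooth in $x$ and piecewise constant in $t$,
with $\|D^sb_t\|_0\le A\ell^{1-s}$ for $0\le s\le r$. Then the time-one
map of $b$ is the holonomy of a loop of cost at most $CA\ell^\kappa$.
\end{prop}

\begin{proof}
In the variable $x/\ell$ the field has $C^r$ norm at most $CA$. For
$a\le a_0$, its time-one map is therefore a product of at most
$CAa^{-2}$ measure-preserving maps $\id+v$ with $\|v\|_r\le a^2$. Apply
Proposition~\ref{prop:exact} to each factor. The resulting flow is
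within $Ca$ of the identity in $C^2$. Hence the density stays within
$Ca$ of $1$ in $C^1$, and it returns exactly to $1$ at the end.

In the variable $x$ each factor satisfies
$\|p_t-1\|_\alpha\le Ca\ell^{-\alpha}$ and
$\|u_t\|_\beta\le Ca\ell^{1-\beta}$. Running all factors in unit time
leaves the first bound unchanged and turns the second into
$CA\ell^{1-\beta}/a$. Take $a=c\,\delta\,\ell^{\alpha+\kappa}$ with a
small constant $c$.
\end{proof}

\subsection{Rearrangements at bounded cost}
\label{sec:cost}

Fix an even integer $n$ with $n^\kappa\ge360$. A \emph{$k$-cube} is a
cube of the standard grid of side $n^{-k}$. Let $\cM_k$ be the set of
measure-preserving maps of $\T$ that send each $k$-cube into itself, and
let $\cG_k$ be the group of bijections in $\cM_k$. A \emph{cube
permutation} is a map that, for some $s$, permutes the $s$-cubes by
translations.

As in \citet{Halmos}, each $h\in\cM_k$ is a limit in measure of cube
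permutations in $\cG_k$. Indeed, for large $k'$, approximate the
preimages $h^{-1}q$ of the $k'$-cubes by disjoint unions of much smaller
cubes, each of measure $|q|$ and inside the same $k$-cube as $q$. Then
send each union onto the corresponding $q$.

The following quantitative form of a classical construction is proved in
Appendix~\ref{app:swap}.

\begin{prop}\label{prop:swap}
Divide the unit cube into $m^d$ equal cubes, and let $h$ permute them by
translations. For $0<\eta<1$ there is a divergence-free field $b$,
smooth in $x$, piecewise constant in $t$ and compactly supported in the
open unit cube, whose time-one map equals $h$ on an open set of measure
at least $1-\eta$. It satisfies $\|D^sb_t\|_0\le C_{m,s}\,\eta^{-2s}$
for all $s\ge0$.
\end{prop}

These bounds deteriorate both with the complexity of $h$ and with the
accuracy. The next proposition removes both dependences. The idea is to
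undo every imperfect motion by its exact inverse, so that errors survive
only at the finest scale.

\begin{prop}\label{prop:bounded}
There is a constant $C_0$ with the following property. Let $k\ge0$ and
$\varepsilon>0$, and let $h\in\cG_k$ be a cube permutation. Then some
loop of cost at most $C_02^{-k}$ has a holonomy $\Theta\in\cG_k$ with
$|\{\Theta\ne h\}|\le\varepsilon$. Consequently, every element of
$\cM_k$ is a limit in measure of such holonomies.
\end{prop}

\begin{proof}
Step (i). Put $M=n^d$. Let $q_1,\dots,q_M$ be the $1$-cubes, and let
$q_{i1},\dots,q_{iM}$ be the $2$-cubes in $q_i$. Apply
Proposition~\ref{prop:swap}, with $\eta=1/(4M^2)$, to the permutation
that sends $q_{im}$ to $q_{mi}$. Call the time-one map $F$. For a large
fixed $s_0$ we can choose $W_{im}\subset q_{im}$, consisting of exactly
half of the $s_0$-cubes of $q_{im}$, on which $F$ agrees with that
permutation.

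Let $F_j\in\cG_j$ act as a rescaled copy of $F$ in each $j$-cube. By
Proposition~\ref{prop:transfer}, it is the holonomy of a loop of cost at
most $Cn^{-\kappa j}$.

Step (ii). Let $s\ge j+s_0$, and call the $s$-cubes \emph{atoms}. We
claim that every permutation $h\in\cG_j$ of the atoms can be written as
\begin{equation}\label{eq:clos}
 h=h_4\,F_j^{-1}h_3F_j\,h_2\,F_j^{-1}h_1F_j\,h_0,
\end{equation}
where $h_0,\dots,h_4\in\cG_{j+1}$ are permutations of the atoms.

Work in one $j$-cube, and keep the notation $q_i$, $W_{im}$ for the
rescaled sets. If $q_i$ has $N$ atoms, then $W_{im}$ has $N/(2M)$ atoms.
Form a bipartite multigraph with one edge from $i$ to $i'$ for each atom
of $q_i$ that $h$ sends into $q_{i'}$. It is $N$-regular, so by
K\H{o}nig's theorem it splits into $N$ perfect matchings. Group these
into $2M$ classes of equal size. This divides the atoms into classes
$S_{l,m}$, with $l\in\{1,2\}$ and $m\le M$. For each $i$, every class
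has $N/(2M)$ atoms that start in $q_i$ and $N/(2M)$ atoms destined for
$q_i$.

Let $h_0\in\cG_{j+1}$ move the atoms of $S_{1,m}$ in $q_i$ onto
$W_{im}$. Then $F_j$ brings all of $S_{1,m}$ into $q_m$. Let $h_1$
permute these atoms so that those destined for $q_i$ occupy $F_jW_{im}$,
and let it fix all other atoms. The map $F_j^{-1}h_1F_j$ is a
permutation of atoms and is the identity outside $\bigcup W_{im}$. After
it, the atoms with $l=1$ lie in their destination cubes, and those with
$l=2$ lie in their initial cubes. Repeat the procedure for $l=2$ with
$h_2$ and $h_3$. Every atom then lies in its destination cube, and a
last permutation $h_4\in\cG_{j+1}$ gives \eqref{eq:clos}.

Step (iii). For every large $J$, the given $h$ permutes the
$(J+s_0)$-cubes. Apply \eqref{eq:clos} recursively for $j=k,\dots,J-1$.
The resulting word contains $4\cdot5^{j-k}$ factors $F_j^{\pm1}$ for
each $j$. Its other $5^{J-k}$ factors lie in $\cG_J$ and permute the
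$(J+s_0)$-cubes.

Replace each of the latter by the approximation of
Proposition~\ref{prop:swap}, used in all $J$-cubes at once with
$m=n^{s_0}$ and $\eta=6^{-J}$. All factors preserve measure, so the
product changes on a set of measure at most $(5/6)^J$. Each new factor
satisfies the hypothesis of Proposition~\ref{prop:transfer} with
$\ell=\eta^2n^{-J}$ and $A=C\eta^{-2}$. The total cost is at most
\[
 C\sum_{j=k}^{J-1}5^jn^{-\kappa j}+C\,5^J36^Jn^{-\kappa J}\le C_02^{-k}.
\]
It remains to take $J$ with $(5/6)^J\le\varepsilon$.
\end{proof}

To pass from approximate to exact rearrangements, we use one loop that
can carry out all sparse rearrangements, with the help of maps acting at
a finer scale.

\begin{prop}\label{prop:switch}
Let $k<k'$ and $0<\theta\le1/4$. There is a loop of cost at most
$C_02^{-k}$ whose holonomy $E\in\cG_k$ satisfies
$|\{E\ne\id\}|\le4\theta$ and has the following property. Suppose that
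$f\in\cG_k$ is the identity outside a set $S$ with
$|S\cap q|\le\theta|q|$ for every $k'$-cube $q$. Then
\begin{equation}\label{eq:switch}
 f=h_2\,E^{-1}h_1E\,h_0,\qquad h_i\in\cG_{k'},\qquad
 |\{h_i\ne\id\}|\le2\theta .
\end{equation}
\end{prop}

\begin{proof}
Work in one $k$-cube, with $k'$-cubes $q_1,\dots,q_M$. In each $q_i$
choose disjoint sets $V_{i1},\dots,V_{iM}$ that are unions of small
cubes. Give them all the same measure, between $2\theta|q_i|/M$ and
$3\theta|q_i|/M$. Apply Proposition~\ref{prop:bounded} to a cube
permutation that sends $V_{im}$ onto $V_{mi}$ and fixes the rest. For
small $\varepsilon$ we obtain $E$ with $|\{E\ne\id\}|\le4\theta$ and
$|q_i\cap E^{-1}q_m|\ge\theta|q_i|/M$ for all $i,m$.

Split $S$ into $S_1,\dots,S_M$, each containing the fraction $1/M$ of
every set $S\cap q_i\cap f^{-1}q_{i'}$. Since $fS=S$,
\[
 |S_m\cap q_i|=|fS_m\cap q_i|=|S\cap q_i|/M .
\]
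Choose $W_{im}\subset q_i\cap E^{-1}q_m$ of this measure, and let
$W=\bigcup W_{im}$. Let $h_0\in\cG_{k'}$ send $S_m\cap q_i$ onto
$W_{im}$ and be the identity outside $S\cup W$. Let
$h_2^{-1}\in\cG_{k'}$ send $fS_m\cap q_i$ onto $W_{im}$ and agree with
$h_0$ outside $S$. Then $h_2^{-1}fh_0^{-1}$ is the identity outside $W$
and preserves $\bigcup_iW_{im}$ for each $m$. Since $E$ sends this union
into $q_m$, the map $h_1=Eh_2^{-1}fh_0^{-1}E^{-1}$ lies in $\cG_{k'}$.
Over the whole torus $|W|=|S|\le\theta$, which gives the last bound in
\eqref{eq:switch}.
\end{proof}

We call $E$ a \emph{switch} for $(k,k',\theta)$, and we use the same
letter for a loop and its holonomy.

\subsection{Prescribing the optimal coupling}
\label{sec:any}

\begin{thm}\label{thm:any}
Let $d\ge2$ and $\alpha+\beta<1$. Let $\pi$ be any coupling of two
smooth positive probability densities on $\T$. Then there is a family
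$\mu$ satisfying {\rm(H1)} and {\rm(H2)} that has a unique optimal
process $X$, and $(X_0,X_1)$ has law $\pi$. If both marginals of $\pi$
are $\Leb$, the family can be chosen to satisfy \eqref{eq:round}.
\end{thm}

\begin{proof}
In Steps (i)--(iii) we fix $G\in\cM_0$, not necessarily invertible. We
construct a family satisfying \eqref{eq:round} for which all optimal
processes are the same function of $X_0$, with $X_1=G(X_0)$.

Step (i). Let $h\in\cM_k$ and $k'\ge k+2$. Put $\theta=2^{-k'}$ and let
$E$ be a switch for $(k,k',\theta)$. Proposition~\ref{prop:bounded}
gives a loop $\Theta\in\cG_k$ of cost at most $C_02^{-k}$ such that
$\Theta(x)$ and $h(x)$ lie in the same $k'$-cube, outside a set of
measure $\theta n^{-dk'}$. We claim that
\begin{equation}\label{eq:split}
 h=h_2\,E^{-1}h_1E\,h_0\,\Theta,\qquad h_0,h_1,h_2\in\cM_{k'} .
\end{equation}
Let $h'=h\Theta^{-1}$, and let $S$ be the set of points that $h'$ moves
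out of their $k'$-cube. Then $|S|\le\theta n^{-dk'}$. For each
$k'$-cube $q$ we have $(h'^{-1}q)\setminus S=q\setminus S$, and hence
$|S\cap h'^{-1}q|=|S\cap q|$. So there is $f\in\cG_k$ that is the
identity outside $S$ and sends each $S\cap h'^{-1}q$ onto $S\cap q$.
Then $h'f^{-1}\in\cM_{k'}$. Apply \eqref{eq:switch} to $f$ and absorb
$h'f^{-1}$ into the leftmost factor. This proves \eqref{eq:split}.

Step (ii). Let $k_0=0$. The levels $k_{j+1}\ge k_j+2$ will be specified
in Step (iii). Start with one place holder, called a \emph{gap} of depth
$0$, which carries the map $G$. Suppose that a gap $w$ of depth $j$
carries $h_w\in\cM_{k_j}$. Apply \eqref{eq:split} with $k'=k_{j+1}$, and
fill $w$, in order of time, with
\[
 \Theta_w,\quad\text{a gap},\quad E_j,\quad\text{a gap},\quad
 E_j^{-1},\quad\text{a gap}.
\]
The three loops are said to have depth $j$. The three new gaps have
depth $j+1$ and carry $h_0,h_1,h_2$.

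The loops eventually inserted into a gap of depth $j$ have total cost at
most $\sum_{i\ge0}3^{i+1}C_02^{-k_j-2i}=12C_02^{-k_j}$. Hence
Proposition~\ref{prop:concat} produces a family $\mu$. Each gap $w$
occupies a time interval $[s_w,t_w]$, and the marginal at every endpoint
of a gap or loop is $\Leb$.

Let $X$ be any optimal process and let $w$ have depth $j$. During a
loop, $X$ follows the flow of that loop, because its field is Lipschitz.
So $X$ first moves from $X_{s_w}$ to $\Theta_w(X_{s_w})$. In each of the
three smaller gaps it travels at most $12C_02^{-k_{j+1}}$. Each of
$E_j^{\pm1}$ changes its position with probability at most
$4\cdot2^{-k_{j+1}}$. By the choice of $\Theta_w$, we obtain
\begin{equation}\label{eq:gap}
 \mathbb{E}\,|X_{t_w}-h_w(X_{s_w})|\le C_12^{-k_{j+1}},
\end{equation}
where $C_1$ does not depend on the levels.

Step (iii). After $j$ rounds we have a factorization $G=f_N\cdots f_1$.
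Its factors are the loops of depth less than $j$ and the $3^j$ maps
$h_w$ of depth $j$. They are all fixed before $k_{j+1}$ is chosen. By
Lusin's theorem we can take $k_{j+1}$ so large that
\begin{equation}\label{eq:lusin}
 Y,Y'\sim\Leb,\quad \mathbb{E}|Y-Y'|\le C_12^{-k_{j+1}}
 \quad\Longrightarrow\quad \mathbb{E}|P(Y)-P(Y')|\le4^{-j}
\end{equation}
for each of the finitely many products $P=f_b\cdots f_{a+1}$,
$0\le a\le b\le N$.

Let $t_a$ be the time at which the $a$th factor ends, with $t_0=0$. Fix
$b$ and put $Z_a=f_b\cdots f_{a+1}(X_{t_a})$. If $f_a$ is a loop, then
$Z_a=Z_{a-1}$. Otherwise \eqref{eq:gap} and \eqref{eq:lusin} give
$\mathbb{E}|Z_a-Z_{a-1}|\le4^{-j}$. Summing over $a$, we find
\[
 \mathbb{E}\,|X_{t_b}-f_b\cdots f_1(X_0)|\le(3/4)^j .
\]
Now let $t$ be $1$ or the starting time of a fixed loop. For large $j$
the product $G_t$ of the factors preceding $t$ does not depend on $j$,
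since \eqref{eq:split} is an identity. Letting $j\to\infty$ gives
$X_t=G_t(X_0)$ almost surely, and in particular $X_1=G(X_0)$. This
determines $X$ during every loop, and by continuity at all times.

Step (iv). Suppose that both marginals of $\pi$ are $\Leb$. Write $\pi$
as the image of $\Leb$ under a Borel map $(G',G'')$. Then
$G',G''\in\cM_0$. Run the family for $G'$ backward on $[0,1/2]$ and the
family for $G''$ forward on $[1/2,1]$. By
Proposition~\ref{prop:basic}(b), an optimal process exists and is
optimal on each half. It is therefore a fixed function of $X_{1/2}$,
with $X_0=G'(X_{1/2})$ and $X_1=G''(X_{1/2})$.

For general marginals $\nu_0,\nu_1$, join $\nu_0$ to $\Leb$ and $\Leb$
to $\nu_1$ by smooth positive families that are constant near their
endpoints. By elliptic regularity their minimizers are smooth, with
time-one diffeomorphisms $S_0$ and $S_1$. Insert between them the family
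just constructed for the image of $\pi$ under $S_0\times S_1^{-1}$.
\end{proof}

\begin{rem}
For $\pi=\Leb\otimes\Leb$ the problem has no solution of Monge type,
although its velocity is a H\"older gradient and its densities are as
close to $1$ as we wish. Each multi-marginal solution is deterministic,
but by Proposition~\ref{prop:basic}(c) its endpoints become independent
as the mesh tends to zero.
\end{rem}

\subsection{A round trip for which every coupling is optimal}
\label{sec:all}

A switch does not depend on the map that it carries out. This allows one
family of marginals to serve for all maps at once.

\begin{thm}\label{thm:all}
Let $d\ge2$ and $\alpha+\beta<1$. There are a family $\mu$ satisfying
{\rm(H1)}, {\rm(H2)} and \eqref{eq:round}, and partitions
$R_1\subset R_2\subset\cdots$ with mesh tending to zero, such that the
following hold.
\begin{enumerate}
\item[(a)] For every measure-preserving bijection $g$ of $\T$ there is
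an optimal process $X^g_t=\Phi^g_t(X_0)$ with $\Phi_1^g=g$ and with
$\Phi^g_t$ invertible for every $t$. In particular, $X^g$ is Markov.
\item[(b)] For every cube permutation $g$, a subsequence of $X^{R_j}$
converges in law to $X^g$.
\item[(c)] Every coupling of $\Leb$ with itself is a cluster point of
the laws of $(X_0^{R_j},X_1^{R_j})$, and is an optimal coupling.
\end{enumerate}
\end{thm}

\begin{proof}
Step (i). Let $k<k'$ and $L\in\mathbb{N}$. We claim that every
$h\in\cG_k$ is a product of $L$ elements of $\cG_k$, each of which moves
only points of $\{h\ne\id\}$ and at most the fraction $2/L$ of each
$k'$-cube.

Suppose that $h$ is the identity outside a set $S$ with
$|S\cap q|\le(l/L)|q|$ for all $k'$-cubes $q$. Initially this holds with
$S=\{h\ne\id\}$ and $l=L$. Let $A\subset S$ contain the fraction $1/l$
of each set $S\cap q\cap h^{-1}q'$. Then
\[
 |A\cap q|=|hA\cap q|=|S\cap q|/l\le|q|/L .
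\]
Let $f$ equal $h$ on $A$, send $(hA\setminus A)\cap q$ onto
$(A\setminus hA)\cap q$ for each $q$, and fix all other points. This is
a factor of the required kind. The map $f^{-1}h$ is the identity outside
$S\setminus A$, and this set satisfies the hypothesis with $l-1$ in
place of $l$. The claim follows after $L$ steps.

Step (ii). Put $\theta_j=2^{-j-2}$, $L_j=2/\theta_j$ and
$N_j=\prod_{i<j}3L_i$. Choose $0=k_0<k_1<\cdots$ with
\begin{equation}\label{eq:sum}
 \sum_jN_{j+1}2^{-k_j}<\infty,
\end{equation}
and let $E_j$ be a switch for $(k_j,k_{j+1},\theta_j)$. Start with one
gap of depth $0$. Fill each gap $w$ of depth $j$ with a loop $\Theta_w$,
then its reverse, and then $L_j$ repetitions of the block
\[
 \text{a gap},\quad E_j,\quad\text{a gap},\quad E_j^{-1},\quad
 \text{a gap}.
\]
The loop $\Theta_w$ has cost at most $C_02^{-k_j}$ and will be chosen in
Step (v). There are $N_j$ gaps and at most $N_{j+1}$ loops of depth $j$.
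By \eqref{eq:sum}, Proposition~\ref{prop:concat} gives a family $\mu$.
The time intervals do not depend on the choice of the $\Theta_w$, and
the total length of the gaps of depth $j$ tends to zero.

Step (iii). Given $g\in\cG_0$, attach $g$ to the gap of depth $0$. By
Step (i) and \eqref{eq:switch}, we can recursively attach a map
$h_w(g)\in\cG_{k_j}$ to each gap $w$ of depth $j$ so that $h_w(g)$ is
the product of the factors that fill $w$. Each block accounts for one
factor from Step (i), and $\Theta_w$ cancels with its reverse. For
$j\ge1$ we have $|\{h_w(g)\ne\id\}|\le2\theta_{j-1}$.

For $t$ in a loop, define $\Phi_t^g$ as the product of all preceding
factors, followed by the flow of that loop up to time $t$. At an
endpoint of a gap, define it as the product of the preceding factors.
Fix such a time $t$ and a large $j$. For almost every $x$, the point
$\Phi_t^g(x)$ is obtained from $x$ by integrating $u^*(s,\Phi^g_s(x))$
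over the loops of depth less than $j$, up to time $t$, and by making at
most $N_j$ jumps of length at most $\sqrt d\,n^{-k_j}$. The total length
of the jumps tends to zero by \eqref{eq:sum}. Therefore
\[
 \Phi_t^g(x)=x+\int_0^tu^*(s,\Phi^g_s(x))\,ds .
\]
Use this formula to define $\Phi_t^g$ at the remaining times. The map
$\Phi_t^g$ carries $\Leb$ to $\mu_t$ during the loops, and by continuity
at all times. Thus $X^g$ is optimal, and $\Phi_1^g=g$.

Step (iv). Invertibility of $\Phi_t^g$ is clear if $t$ lies in a loop.
Otherwise $t$ lies in nested gaps $w_j$ of all depths, whose left
endpoints $s_j$ converge to $t$. We have
$\Phi^g_{s_{j+1}}=P_j\Phi^g_{s_j}$, where $P_j$ consists of some
complete blocks of $w_j$ and part of one more. The complete blocks move
only points moved by $h_{w_j}(g)$. The incomplete block moves a set of
measure at most $8\theta_j$. Hence
\[
 |\{P_j\ne\id\}|\le2\theta_{j-1}+8\theta_j,\qquad j\ge1,
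\]
which is summable. By the Borel--Cantelli lemma, both $\Phi^g_{s_j}(x)$
and $(\Phi^g_{s_j})^{-1}(x)$ are eventually constant for almost every
$x$. The two limits preserve measure and are inverse to each other, and
the first is $\Phi_t^g$. This proves (a).

Step (v). Let $(g_j)$ list every cube permutation infinitely often.
Choose increasing finite sets $T_j\subset[0,1]$ with dense union, where
$T_j$ consists of $1$ and of times in loops of depth less than $j$. The
loop $\Theta_w$ of depth $0$ is arbitrary. For $j\ge1$ we choose the
loops $\Theta_w$ of depth $j$, and then $R_j$, by induction.

Composition of measure-preserving maps is continuous for convergence in
measure. By Proposition~\ref{prop:bounded} we can therefore take each
$\Theta_w$ of depth $j$ so close to $h_w(g_j)$ that the following holds.
For $t\in T_j$, replacing all these maps $h_w(g_j)$ by $\Theta_w$
changes $\Phi_t^{g_j}$ by at most $1/j$ in $L^1$.

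Let $R_j$ consist of $R_{j-1}\cup T_j$ (with $R_0=\{0,1\}$), the
endpoints of the gaps of depth $j$, and fine partitions of the loops of
depth less than $j$ and of the loops $\Theta_w$ of depth $j$. In a gap
$w$ of depth $j$, the part after $\Theta_w$ is then a single step of
$R_j$. Both end marginals of this step are $\Leb$, so $X^{R_j}$ stands
still there.

On each subdivided loop the optimal process is unique and deterministic.
By Proposition~\ref{prop:basic}(c), the multi-marginal maps converge in
measure to its flow as the subdivision is refined. We can thus arrange
that the mesh on these loops is at most $1/j$ and that
\[
 \mathbb{E}\,\bigl|X_t^{R_j}-\Phi_t^{g_j}(X_0^{R_j})\bigr|\le2/j,
 \qquad t\in T_j .
\]
The mesh of $R_j$ tends to zero. Along the indices with $g_j=g$, this
estimate and tightness give (b).

Finally, write a coupling $\pi$ as the image of $\Leb$ under
$(G',G'')$, and approximate $G',G''$ in measure by cube permutations
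$h',h''$. The couplings induced by $h''h'^{-1}$ converge to $\pi$. The
set of cluster points is closed, so (b) shows that it contains $\pi$.
Proposition~\ref{prop:basic}(c) shows that $\pi$ is optimal.
\end{proof}

\section{Conclusion}

We have determined the H\"older classes in which continuum-marginal
optimal transport is guaranteed to be a Monge problem. For $d\ge2$ the
condition is exactly $\alpha+\beta\ge1$. Below this line, optimality
places no restriction on the coupling of the endpoints. The
multi-marginal solutions may converge to any prescribed coupling, or
accumulate at all of them. Thus exact recovery of the optimal velocity
does not by itself identify the trajectories.

\emph{Sets of optimal couplings.}
The optimal couplings for a given family form a nonempty compact convex
set. We have realized every single point and the whole set of couplings.
We do not know which intermediate sets occur.

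\emph{Regularity in time.}
Our examples rely on rapid oscillation of the density in time. It
remains open whether the additional condition $\partial_tp\in L^1$
lowers the threshold for positive H\"older densities.

\appendix

\section{Proof of Proposition~\ref{prop:exact}}
\label{app:exact}

\begin{proof}
All constants below depend only on $d$. In particular they are
independent of the period $L$.

Step (i). We first give an explicit flat version of the bracket
decomposition of \citet{AG}. Let $B$ be a smooth vector field. For each
$i\le d$ consider the two pairs of functions
\[
 (f,g)=\Bigl(\frac{B_i\sin2\pi x_i}{2\pi},\,
 -\frac{\cos2\pi x_i}{4\pi^2}\Bigr),\qquad
 (f,g)=\Bigl(\frac{B_i\cos2\pi x_i}{2\pi},\,
 \frac{\sin2\pi x_i}{4\pi^2}\Bigr).
\]
By the product rule, the two fields $D^2g\,\nabla f$ add up to $B_ie_i$.
Enumerate the $2d$ pairs as $(f_m,g_m)$ and put
$h=\frac12\sum_m\nabla f_m\cdot\nabla g_m$. Then
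\begin{equation}\label{eq:bracket}
 \frac12\sum_m\bigl(D^2g_m\nabla f_m-D^2f_m\nabla g_m\bigr)+\nabla h=B .
\end{equation}

Step (ii). Suppose that $\|B\|_s\le C\rho^2\Lambda^s$ for
$0\le s\le302$, where $\Lambda\ge1$ and $\rho\Lambda^2\le1$. Fix
disjoint open intervals $J_m\subset(0,1)$ and functions
$\xi_m,\eta_m\in C_0^\infty(J_m)$ with $\int\xi_m\dot\eta_m\,dt=1/2$.
Fix also $\chi\in C_0^\infty(0,1)$ with $\int\chi\,dt=1$. Define
\[
 F_t=\sum_m\bigl(\rho^{-1}\xi_m(t)f_m+\rho\,\eta_m(t)g_m\bigr),\qquad
 u_t=\nabla\dot F_t+\chi(t)\nabla h .
\]
We have $\|F_t\|_s+\|\dot F_t\|_s\le C\rho\Lambda^s$ and
$\|h\|_s\le C\rho^2\Lambda^{s+1}$ for $s\le301$. Hence
\begin{equation}\label{eq:us}
 \|u_t\|_s\le C\rho\Lambda^{s+1},\qquad 0\le s\le300 .
\end{equation}
The flow $\Phi_t$ of $u$ satisfies $|\Phi_t-\id|\le C\rho\Lambda$.
Inserting this into the ODE gives
$\Phi_t-\id=\nabla F_t+O(\rho^2\Lambda^3)$. A second Taylor expansion
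gives
\[
 u_t\circ\Phi_t=\nabla\dot F_t+D^2\dot F_t\,\nabla F_t+\chi(t)\nabla h
 +O(\rho^3\Lambda^5).
\]
Integrate in time and use $F_0=F_1=0$ and \eqref{eq:bracket}. We obtain
\begin{equation}\label{eq:onestep}
 \|\Phi_1-\id-B\|_0\le C\rho^3\Lambda^5 .
\end{equation}

Step (iii). We need two standard estimates. Let $S_\Lambda$ be
convolution, at scale $1/\Lambda$, with a Schwartz kernel whose Fourier
transform equals one near the origin. Then
\begin{equation}\label{eq:smooth}
 \|S_\Lambda v\|_s\le C\Lambda^s\|v\|_0\quad(s\le302),\qquad
 \|v-S_\Lambda v\|_0\le C\Lambda^{-300}\|v\|_{300}.
\end{equation}
Next, when $\|w\|_1$ is bounded by a fixed constant, the composition
estimate of \citet[Appendix~A]{Hormander} gives
\[
 \|u\circ(\id+w)\|_{300}\le C\bigl(\|u\|_{300}+\|u\|_1\|w\|_{300}\bigr).
\]
By Gronwall's lemma, if $\|v\|_1\le1$ and $\int\|u_t\|_1dt\le1$, the
flow of $u$ satisfies
\begin{equation}\label{eq:tame}
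 \|\Phi_t\circ(\id+v)-\id\|_{300}
 \le C\Bigl(\|v\|_{300}+\int_0^t\|u_s\|_{300}\,ds\Bigr).
\end{equation}

Step (iv). Put $\rho_j=a^{(5/4)^j}$ for $j\ge0$. Put $\Lambda_0=1$ and
$\Lambda_j=\rho_j^{-1/20}$ for $j\ge1$. Start with $v_0=v$ and
$B_0=-v_0$, and for $j\ge1$ let $B_j=-S_{\Lambda_j}v_j$. Let $u^j$ be
the field of Step (ii) for $(B_j,\rho_j,\Lambda_j)$, let $\Phi^j$ be its
time-one map, and define
\[
 \id+v_{j+1}=\Phi^j\circ(\id+v_j).
\]
We prove by induction that $\|v_j\|_0\le\rho_j^2$. This holds for $j=0$.
Suppose it holds up to $j$. Then $B_0,\dots,B_j$ satisfy the hypothesis
of Step (ii), by the assumption on $v$ and \eqref{eq:smooth}.

The sum $\sum_i\rho_i\Lambda_i^2$ tends to zero with $a$. For small
$a_0$ and $j\ge1$ we may therefore apply \eqref{eq:tame} once, to the
succession of $u^0,\dots,u^{j-1}$. With \eqref{eq:us} this gives
\[
 \|v_j\|_{300}\le C\Bigl(a^2+\sum_{i<j}\rho_i\Lambda_i^{301}\Bigr)
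 \le C\Lambda_{j-1}^{300}\le C\Lambda_j^{240}.
\]
Hence $\|v_j+B_j\|_0\le C\Lambda_j^{-60}=C\rho_j^3$ for $j\ge1$, while
$v_0+B_0=0$. By \eqref{eq:onestep},
\[
 \|v_{j+1}\|_0\le\|v_j+B_j\|_0+\|DB_j\|_0\|v_j\|_0+C\rho_j^3\Lambda_j^5
 \le C\rho_j^{11/4}\le\rho_j^{5/2}=\rho_{j+1}^2,
\]
provided that $a_0$ is small. This closes the induction.

Step (v). By \eqref{eq:us}, $\|u^0_t\|_2\le Ca$ and
$\|u_t^j\|_2\le C\rho_j^{17/20}\le C\rho_{j-1}$ for $j\ge1$. Rescale
$u^j$ to the interval $[1-2^{-j},1-2^{-j-1}]$. The numbers
$2^j\rho_{j-1}$ are at most $Ca$ and tend to zero. We thus obtain a
gradient field in $C([0,1];C^2)$, bounded by $Ca$ and vanishing at both
ends. Since $v_j\to0$, its time-one map is $(\id+v)^{-1}$. Its time
reversal has the required properties.
\end{proof}

\section{Proof of Proposition~\ref{prop:swap}}
\label{app:swap}

\begin{proof}
We first approximate the half-turn $z\mapsto-z$ of the square
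$[-1,1]^2$. We may assume that $\eta$ is small. Let $\omega$ be the
mollification at radius $\eta$ of
$\max\{\cos^2\vartheta,\sin^2\vartheta\}$. It is $\pi$-periodic and
takes values in $[1/2,1]$. In polar coordinates $(\varrho,\vartheta)$
put $H=\varrho^2\omega(\vartheta)$. On the square, $H$ differs from
$\max\{z_1^2,z_2^2\}$ by at most $2\eta$.

Let $\chi$ be supported in $(\eta,1-3\eta)$ and equal to one on
$[2\eta,1-4\eta]$, with $|\chi^{(s)}|\le C_s\eta^{-s}$. The field
\[
 B=\chi(H)\,(-\partial_2H,\partial_1H)
\]
is smooth, divergence-free and compactly supported in the open square.
Since $\varrho\ge\sqrt\eta$ on its support, we have
$\|D^sB\|_0\le C_s\eta^{-2s}$. Its flow preserves $H$. On the open set
$\{2\eta<H<1-4\eta\}$ it satisfies $\dot\vartheta=2\omega(\vartheta)$.
At time $\int_0^\pi d\vartheta/(2\omega)\le\pi$ the flow therefore
equals $z\mapsto-z$ on this set, whose complement in the square has
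measure $O(\eta)$.

An affine change of variables gives the same construction on a
rectangle. For $d>2$, multiply $B$ by a cutoff at scale $\eta$ in the
other coordinates. This approximates the half-turn of a box in a
coordinate plane.

Take two cubes that share a face, and a coordinate plane containing the
normal of that face. A half-turn of their union, followed by a half-turn
of each cube, exchanges them by translations. The permutation $h$ is a
product of at most $C_m$ such exchanges. Run the corresponding fields in
succession in unit time. All the maps preserve measure, so the time-one
map equals $h$ on an open set of measure at least $1-C_m\eta$. Replacing
$\eta$ by $\eta/C_m$ completes the proof.
\end{proof}

\end{document}
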